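# Enumerating Markov Equivalent DAGs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables are hidden, the conditional independences among the observed ones determine a partial ancestral graph (PAG). The PAG shows neither how many hidden variables are needed nor where they act. We solve both problems for every fixed number $k$ of hidden variables. Given a PAG on $n$ vertices, our algorithm decides in time $n^{2^{O(k)}}$ whether some directed acyclic graph (DAG) with $k$ hidden variables entails exactly its independences. It then lists all such DAGs with delay $2^{O(k)}n^{O(1)}$. Degrees and the positions of the hidden variables are unrestricted. Under the Exponential Time Hypothesis, the exponent $2^{O(k)}$ cannot be lowered to $2^{o(k)}$. Known direct effects can be incorporated within the same bounds, whereas declaring pairs of variables unconfounded makes the problem NP-complete for $k=3$. We also obtain a structural result: every maximal ancestral graph of the class with the fewest bidirected edges can be realized with the minimum number of hidden variables.

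## 1 Introduction

A causal DAG can be tested through the conditional independences it entails, but these rarely single it out (Pearl 2009). What they determine is the set of all DAGs with the same independences. If every variable is observed, this set is well understood. One can construct a member (Dor and Tarsi 1992), move between members by edge reversals (Chickering 1995), and list all members with linear delay (Wienöbst et al. 2023).

With hidden variables, it is customary to replace DAGs by *maximal ancestral graphs* (MAGs) on the observed variables (Richardson and Spirtes 2002), and to represent their equivalence class by a PAG (Zhang 2008a). Wienöbst et al. (2023) asked for efficient enumeration in this setting. Wang, Du, and Zhou (2024, 2025) have since given algorithms that list the MAGs of a class, the later one with polynomial delay. A MAG, however, summarizes infinitely many DAGs. It does not display whether one hidden cause could explain the data or whether a hundred are needed.

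In this work, we study the DAGs themselves: *given a PAG and a number $k$, which DAGs with $k$ hidden variables entail exactly its independences?* Even deciding whether there is one is not easy. A class may contain exponentially many MAGs, and for each of them there are $2^{nk}$ ways to choose the children of the hidden variables. Nor can the answer be read off the bidirected edges, as Fig. 1 shows.

```
layer i:    p_i --> a_i <-> b_i <-- q_i
                      ||
                      ||   all 16 directed edges, if i < j in P
                      \/
layer j:    p_j --> a_j <-> b_j <-- q_j
```

*Figure 1: The MAG $M_P$ has one layer for each element of a partial order $P$. Its bidirected edges are disjoint and occur in every equivalent MAG. Still, the layers of a chain can share one hidden variable. The number of hidden variables needed is the width of $P$ (Section 5).*

Earlier results on the number of hidden variables concern special settings. Textor, Idelberger, and Liśkiewicz (2015) showed that minimizing it is NP-hard when only pairwise marginal independences have to be matched. Markham and Grosse-Wentrup (2020) considered models without edges between observed variables, where the task is to cover the edges of a graph by cliques. Zhang and Spirtes (2005) described the equivalent MAGs with the fewest bidirected edges, which settles whether $k=0$ suffices. Equivalence classes with explicit hidden variables have also been described for linear non-Gaussian models (Dai et al. 2026), under a different notion of equivalence. For conditional independences, we know of no earlier polynomial-time decision or polynomial-delay enumeration algorithm for any $k\ge1$.

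Our main contribution is such an algorithm for every fixed $k$ (Theorem 3). It has two ingredients. First, for a fixed MAG, we consider placements of the hidden variables to which no edge can be added. There may be exponentially many, but we show that the information passed from ancestors to descendants is determined by $2^{O(k)}$ vertices. This makes dynamic programming possible. Second, we give moves that take any DAG of the class to such a placement in one prescribed MAG, without using further hidden variables. Reversing the moves yields all DAGs.

We complement the algorithm with a treatment of background knowledge and with a lower bound that matches the growth of its exponent.

## 2 Preliminaries

We fix a set $V$ of $n\ge2$ *observed* vertices and a set $L$ of $k\ge1$ *hidden* vertices. There is no selection bias. Every vertex is its own ancestor, and $An(\cdot)$ denotes the set of observed ancestors. Two sets *meet* if they intersect.

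A graph on $V$ with directed and bidirected edges is *ancestral* if it has no directed cycle and no edge $u\leftrightarrow v$ with $u\in An(v)$. The ends of a bidirected edge are *spouses*. We write $Pa(v)$ and $Sp(v)$ for the parents and spouses of $v$. For an ancestral graph on $V$ or a DAG on $V\cup L$, let $I(\cdot)$ be the set of its m-separations, respectively d-separations, among subsets of $V$. Two observed vertices are *inseparable* if no subset of $V$ separates them. A *MAG* is an ancestral graph whose inseparable pairs are adjacent. An *inducing path* is a path on which every inner observed vertex is a collider and every collider is an ancestor of an endpoint.

**Fact 1** (Richardson and Spirtes 2002, Theorem 4.2). *For observed $a\ne b$, the following are equivalent: $a$ and $b$ are inseparable; they are not separated by $An(a,b)\setminus\{a,b\}$; they are joined by an inducing path.*

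For a DAG $D$ on $V\cup L$, the graph $\mathrm{mag}(D)$ joins all inseparable pairs. The edge is $a\to b$ if $a\in An(b)$, and $a\leftrightarrow b$ if neither vertex is an ancestor of the other.

**Fact 2** (Richardson and Spirtes 2002; Ali, Richardson, and Spirtes 2009). *The graph $\mathrm{mag}(D)$ is a MAG with the same independences and the same ancestor relation on $V$ as $D$. It can be computed in polynomial time, and $I(M)=I(M')$ can be tested in polynomial time for MAGs $M,M'$.*

MAGs with the same independences are *Markov equivalent*. The PAG $G$ of such a class shows the edge marks common to all members and has circles elsewhere. We write $I(G)$ for the common independences. Our object of study is

$$[G]_k=\{D : D \text{ is a DAG on } V\cup L \text{ and } I(D)=I(G)\}.$$

Hidden vertices may be isolated, so explanations with fewer than $k$ of them are included. Let $\kappa(G)$ be the least number of hidden vertices in a DAG $D$ with $I(D)=I(G)$. A MAG is *loyal* if each of its bidirected edges occurs in all equivalent MAGs.

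**Fact 3** (Zhang and Spirtes 2005; Zhang 2008a).

1. *Every MAG has an equivalent loyal MAG that contains all its directed edges.*
2. *If $M\neq M^*$ are equivalent and loyal, then $M$ has an edge $u\to v$ that is reversed in $M^*$ and satisfies $Pa(v)=Pa(u)\cup\{u\}$ and $Sp(v)=Sp(u)$ in $M$.*
3. *The loyal MAGs are exactly the graphs obtained from the PAG by turning each $\circ\!\!\to$ into $\to$ and orienting the subgraph of $\circ\!\!-\!\!\circ$ edges acyclically without v-structures. The PAG of a MAG can be computed in polynomial time.*

Appendix A.1 explains how these forms follow from the cited statements.

**Fact 4** (Verma and Pearl 1990; Evans 2016). *The set $I(D)$ depends only on which observed vertices each vertex of $D$ reaches by a directed path whose inner vertices are hidden.*

An edge $u\to v$ of a DAG is *covered* if $Pa(v)=Pa(u)\cup\{u\}$. Reversing it gives a DAG with the same d-separations (Chickering 1995). We also use that deleting edges never destroys a separation. Hence, if $D\subseteq D'\subseteq D''$ and $I(D)=I(D'')$, then $I(D')=I(D)$.

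## 3 Placing Hidden Variables in a MAG

Call a DAG *plain* if its hidden vertices have no parents. Two observations hold in every plain DAG.

- **(P1)** On an inducing path between $a$ and $b$, an edge between observed vertices has its tail at $a$ or $b$. If the tail is at $a$, then $a\in An(b)$.
- **(P2)** If all inner observed vertices of a walk from $a$ to $b$ are colliders and lie in $W\subseteq V$, then $W\setminus\{a,b\}$ does not separate $a$ and $b$.

For (P1), note that a tail is not a collider, and that the head is an ancestor of $a$ or $b$. For (P2), shorten the walk until $a$ and $b$ occur only at its ends. It is then d-connecting.

In this section and the next, we fix a MAG $M$. We write $u\le v$ if $u\in An(v)$, and $u<v$ if moreover $u\ne v$. The words *first*, *last*, *earlier* and *later* refer to a fixed topological order of $M$.

A *labeling* $\lambda$ assigns a *label* $\lambda(v)\subseteq L$ to each $v\in V$. The plain DAG $D(M,\lambda)$ consists of the directed edges of $M$ and the edges $h\to v$ for $h\in\lambda(v)$. We want to know when its MAG is $M$.

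A *link* between distinct vertices $u,v$ is a sequence $u=z_0,\dots,z_r=v$ in $An(u,v)$ whose consecutive labels meet. By (P2), linked vertices are inseparable in $D(M,\lambda)$. By (P1), incomparable inseparable vertices are linked.

A vertex $v$ *respects* $C\subseteq L$ if the label of each of its ancestors is contained in $C$ or disjoint from $C$. The set $C$ *splits* $u$ and $v$ if both respect $C$, one of their labels is contained in $C$, and the other is disjoint from $C$.

**Lemma 1.** *For any labeling and any $u\neq v$:*

1. *$u$ and $v$ are linked iff no set splits them.*
2. *If $u<v$ are linked, then every $x\ne v$ that is linked with $u$ is linked with $v$.*

*Proof.* If $C\supseteq\lambda(v)$ splits $u$ and $v$, all labels on a link starting at $v$ lie in $C$, so it cannot reach $u$. Conversely, let $C$ be the smallest superset of $\lambda(v)$ that contains every label from $An(u,v)$ that it meets. Both vertices respect $C$, and if $C$ meets $\lambda(u)$, they are linked. For item 2, concatenate the two links. ∎

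A parent and its child may share a hidden variable only under conditions of the kind that Zhang (2008b) expresses through invisible edges. We need the following recursive form. Let $\sqsubset$ be the largest relation on $V$ such that $u\sqsubset v$ implies:

- **(C1)** $Pa(u)\cup\{u\}\subseteq Pa(v)$.
- **(C2)** Every spouse $x$ of $u$ satisfies $x\leftrightarrow v$ or $x\sqsubset v$.

It exists because these conditions are preserved under unions, and it is found in polynomial time by repeatedly deleting violating pairs. Adding all pairs $(u,w)$ with $u\sqsubset v\sqsubset w$ preserves both conditions, so $\sqsubset$ is transitive.

Two distinct vertices *conflict* if they are neither spouses nor related by $\sqsubset$ in either direction. Transitivity and (C2) give the property on which the algorithm rests:

$$\text{If } w\sqsubset y \text{ and one of } x=w,\ x\sqsubset w,\ x\leftrightarrow w \text{ holds, then } x \text{ and } y \text{ do not conflict.}\tag{1}$$

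**Definition 1.** A labeling is *valid* if

- **(L1)** conflicting vertices have disjoint labels,
- **(L2)** every $v$ respects $\lambda(v)$, and
- **(L3)** spouses are linked.

A valid labeling is *maximal* if no single label can be enlarged so that it stays valid.

**Lemma 2.** *Let $\lambda$ be valid.*

1. *Let $z_0,\dots,z_r$ be ancestors of $v$ whose consecutive labels meet. If $\lambda(z_0)$ meets $\lambda(v)$, then all these labels lie in $\lambda(v)$. In particular, $\emptyset\ne\lambda(u)\subseteq\lambda(v)$ for linked $u<v$.*
2. *A shortest link between incomparable vertices is a path of bidirected edges.*
3. *Linked vertices do not conflict.*

*Proof.* Item 1 follows by applying (L2) repeatedly. For item 2, suppose that $z<z'$ are consecutive on the link. As the endpoints are incomparable and $z'$ is an ancestor of one of them, $z$ is an inner vertex. Since $\lambda(z)\subseteq\lambda(z')$, it can be omitted. Thus consecutive vertices are incomparable, and by (L1) they are spouses.

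Item 3 follows for comparable vertices from item 1 and (L1). For incomparable ones, item 2 gives an inducing path in $M$. They are therefore adjacent, and hence spouses. ∎

**Lemma 3.** *If $\lambda$ is valid, then $\mathrm{mag}(D(M,\lambda))=M$. Conversely, if $\mathrm{mag}(D(M,\lambda))=M$, there is a valid $\bar\lambda$ with $\lambda(v)\subseteq\bar\lambda(v)$ for all $v$.*

*Proof.* Let $\lambda$ be valid. The graphs $D(M,\lambda)$ and $M$ have the same ancestor relation on $V$. Vertices adjacent in $M$ are inseparable in $D(M,\lambda)$, by (L3) in the case of spouses.

Now let $a,b$ be joined in $D(M,\lambda)$ by an inducing path with more than one edge. If it has no edge between observed vertices, then $a,b$ are linked, and adjacent in $M$ by Lemma 2. Otherwise, by (P1), we may assume that it starts with $a\to c$. Then $a<b$, and the rest of the path links $c<b$ with $b$. Lemma 2 gives $c\sqsubset b$, so $a\in Pa(b)$.

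For the converse, all links refer to $\lambda$. Spouses are linked, and linked vertices are adjacent in $M$. We claim that the relation "$u<v$ and $u,v$ are linked" satisfies (C1) and (C2). For such a pair we have $u\to v$. If $p\to u$, this edge followed by the link shows, by (P2), that $p$ and $v$ are inseparable. Hence $p\to v$. A spouse $x$ of $u$ is linked with $v$ by Lemma 1 and is not a descendant of $v$. So $x\leftrightarrow v$, or $(x,v)$ is in the relation. The claim follows, and therefore linked vertices do not conflict.

Let $\bar\lambda(v)$ be the union of $\lambda(v)$ and the labels of all ancestors linked with $v$. If $\bar\lambda(u)$ meets $\bar\lambda(v)$ for $u\neq v$, then $u$ and $v$ are linked. This gives (L1). If also $u<v$, Lemma 1 gives $\bar\lambda(u)\subseteq\bar\lambda(v)$, which is (L2). Finally, (L3) survives the enlargement of labels. ∎

## 4 Enumerating Labelings with Polynomial Delay

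There may be exponentially many maximal labelings, just as a partial order may have exponentially many partitions into $k$ chains. We therefore record less. The *profile* of $\lambda$ is the function

$$\Lambda(v)=\{\lambda(u):u\le v\}\setminus\{\emptyset\}.$$

It determines which sets each vertex respects. We first show that maximal labelings have only polynomially many profiles for fixed $k$. Then we list all valid labelings with a given profile.

Let $\lambda$ be valid. For $T,C\subseteq L$ with $T\ne\emptyset$, put

$$V[T,C]=\{v:\lambda(v)=T\text{ and } v\text{ respects }C\}.$$

If $C$ splits $u$ and $y$ and $\lambda(u)\ne\emptyset$, then $C$ splits every vertex of $V[\lambda(u),C]$ and $y$. By Lemma 1 and (L3), none of these vertices is a spouse of $y$. We use this repeatedly.

Let $F$ consist of the first vertex of each nonempty set $V[T,C]$. The *witnesses* of $\lambda$ are the vertices in $F$ and, for each $w\in F$ and all $T,C$, the last vertex of $\{x\in V[T,C]:x\sqsubset w\}$, if there is one. There are at most $4^k+16^k$ witnesses.

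The following definitions use only $M$, the set $F$, and the witnesses with their labels. Let $T\ne\emptyset$.

- For $y\in V$, let $T_y$ be the smallest superset of $T$ that contains the label of every witness $w<y$ whose label it meets.
- Let $A\subseteq F$ be a nonempty set of vertices with label $T$, and let $Sp(A)$ be the set of their common spouses. A vertex $y\in Sp(A)$ is *clear for $A$* if it conflicts with no vertex of $Sp(A)$ and with no witness whose label meets $T_y$.
- The set $Z_T$ consists of the vertices of $F$ with label $T$, and of all $z$ with $T_z=T$ for which there is such a set $A$ with $z\in Sp(A)$ and with every $y\ge z$ in $Sp(A)$ clear for $A$.

**Lemma 4.** *If $z$ has label $T$ and no $u<z$ has label $T$, then $z\in Z_T$.*

*Proof.* Assume $z\notin F$. Let $A$ consist of the first vertices of the sets $V[T,C]$, for all $C$ that $z$ respects. They are earlier than $z$, have label $T$, and are not ancestors of $z$. Thus $z\in Sp(A)$ by (L1). Also $T_z=T$ by (L2).

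Every other $x\in Sp(A)$ is linked with $z$. Otherwise some $C$ would split $z$ and $x$, and the first vertex of $V[T,C]$, which lies in $A$, would not be a spouse of $x$.

Now let $y\ge z$ be in $Sp(A)$. By Lemma 1, $y$ is linked with all other vertices of $Sp(A)$, so it conflicts with none of them. By Lemma 2 we have $T\subseteq\lambda(y)$, and then $T_y\subseteq\lambda(y)$ by (L2). By (L1), $y$ conflicts with no witness whose label meets $T_y$. ∎

The next lemma is the only place where maximality is needed. Its proof, given in Appendix A.2, shows that a counterexample would have a descendant whose label can be enlarged.

**Lemma 5.** *If $\lambda$ is maximal, then $T\subseteq\lambda(z)$ for every $z\in Z_T$.*

**Lemma 6.** *A list of functions containing the profile of every maximal labeling can be computed in time $n^{2^{O(k)}}$.*

*Proof.* Let $\lambda$ be maximal. Let $Y_T$ consist of the vertices of $Z_T$ that have no ancestor in any $Z_{T'}$ with $T'\supsetneq T$.

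Every $z\in Y_T$ has label $T$. Indeed, its label $T'$ contains $T$ by Lemma 5, and $z$ has an ancestor in $Z_{T'}$ by Lemma 4. Conversely, by (L2) and Lemma 5, a vertex with label $T$ has no ancestor in $Z_{T'}$ for $T'\supsetneq T$. So $Y_T$ contains all $\le$-minimal vertices with label $T$.

Hence $T\in\Lambda(v)$ iff $v$ has an ancestor in $Y_T$. We evaluate this rule for all $n^{2^{O(k)}}$ choices of witnesses, their labels, and the subset $F$. ∎

Now fix a function $\Lambda$ from the list, and evaluate "respects" by means of $\Lambda$. We say that a pair $(u,T)$ *excludes* a pair $(v,S)$ if

- $u,v$ conflict and $T$ meets $S$, or
- $u,v$ are spouses and some $C$ respected by both contains one of $S,T$ and is disjoint from the other.

By Lemma 1, a labeling with profile $\Lambda$ satisfies (L1) and (L3) iff none of its pairs $(u,\lambda(u))$ excludes another.

Let $v_1,\dots,v_n$ be the topological order and $V_i=\{v_1,\dots,v_i\}$. As in algorithms for coloring cocomparability graphs (Bonomo, Mattia, and Oriolo 2011), we sweep along this order and remember the last vertex of each kind. The *state* of $\lambda$ at step $i$ maps each $(T,C)$ to the last vertex of $V[T,C]\cap V_i$, if there is one.

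For any partial map $\sigma$ from such pairs $(T,C)$ to $V_i$, call a pair $(z,T)$ with $z\in V_i$ *exposed* if, for some $w=\sigma(T,C)$,

$$z=w,\qquad\text{or}\qquad z\leftrightarrow w,\ \ T\in\Lambda(z),\ \text{ and } z \text{ respects } T.$$

Let $E_i(\sigma)$ be the set of pairs $(v,S)$ with $v\notin V_i$ that are excluded by an exposed pair.

**Lemma 7.** *Let $\lambda$ be valid with profile $\Lambda$ and state $\sigma$ at step $i$. For $v\notin V_i$, we have $(v,S)\in E_i(\sigma)$ iff $(u,\lambda(u))$ excludes $(v,S)$ for some $u\in V_i$.*

*Proof.* Let $w=\sigma(T,C)$ and $z\leftrightarrow w$. If $\lambda(z)=T$, then $T\in\Lambda(z)$ and $z$ respects $T$. Conversely, assume these two conditions. As $T$ does not split $w$ and $z$, the label of $z$ meets $T$ and so lies in $T$. As an ancestor of $z$ has label $T$, (L2) gives $\lambda(z)=T$. Thus the exposed pairs are the vertices $w$ and their spouses in $V_i$ with the same label, each paired with its true label. This proves one direction.

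For the other, let $u\in V_i$ have label $T$ and let $(u,T)$ exclude $(v,S)$. Then $T\neq\emptyset$, by (L3) in the case of spouses.

Suppose that $u$ and $v$ conflict. They are not linked, so some $C$ splits them. The vertex $w=\sigma(T,C)$ is earlier than $v$ and is not its spouse. By (L1), we have $u=w$, $u\sqsubset w$ or $u\leftrightarrow w$, so (1) rules out $w\sqsubset v$. Hence $w$ conflicts with $v$, and $(w,T)$ excludes $(v,S)$.

Suppose that $u\leftrightarrow v$, and let $C$ be the set that causes the exclusion. Let $z$ be the last descendant of $u$ in $V[T,C]\cap V_i$. By (L1), $z$ equals $\sigma(T,C)$ or is its spouse, so $(z,T)$ is exposed. By Lemma 1, $z$ is linked with $v$, so they do not conflict. Moreover, $z$ is earlier than $v$, and $z<v$ would imply $u<v$. Hence $z\leftrightarrow v$, and $(z,T)$ excludes $(v,S)$ through the same set $C$. ∎

**Theorem 1.** *For every MAG $M$ there is a set $\mathcal R$ of valid labelings, containing all maximal ones, with the following property. After an initialization of time $n^{2^{O(k)}}$, we know whether $\mathcal R$ is empty, can list it with delay $2^{O(k)}n^{O(1)}$, and can test membership in time $2^{O(k)}n^{O(1)}$.*

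*Proof.* Let $\mathcal R$ be the set of valid labelings whose profile is on the list of Lemma 6. We store the list in a trie, without repetitions, which gives the membership test.

For each $\Lambda$ on the list, we build a graph with layers $0,\dots,n$. The nodes of layer $i$ are the at most $(n+1)^{4^k}$ partial maps into $V_i$. Let $\sigma$ be such a node, $v=v_{i+1}$ and $S\subseteq L$. If $S\ne\emptyset$, obtain $\sigma'$ from $\sigma$ by setting $\sigma'(S,C)=v$ for all $C$ that $v$ respects. Otherwise let $\sigma'=\sigma$. We add an arc marked $S$ from $\sigma$ to $\sigma'$ in the next layer if:

1. $\Lambda(v)=(\{S\}\setminus\{\emptyset\})\cup\bigcup_{u<v}\Lambda(u)$, and $v$ respects $S$;
2. $(v,S)\notin E_i(\sigma)$;
3. $E_{i+1}(\sigma')$ contains every pair $(v',S')$ with $v'\notin V_{i+1}$ that lies in $E_i(\sigma)$ or is excluded by $(v,S)$.

A path from layer $0$ to layer $n$ spells a labeling. By condition 1 and induction, its profile is $\Lambda$ and it satisfies (L2). By conditions 2 and 3, none of its pairs excludes another. So it is valid. Conversely, by Lemma 7, the states of a valid labeling with profile $\Lambda$ form such a path. The marks determine the path, so this is a bijection.

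We delete all nodes that lie on no such path and discard empty graphs. A depth-first traversal then lists the paths without meeting a dead end. ∎

## 5 From a Single MAG to the Whole Class

Equivalent MAGs may need different numbers of hidden variables, as $a\to b$ and $a\leftrightarrow b$ show. We prove that it suffices to apply Theorem 1 to one loyal MAG. The first step is to add directed edges.

**Lemma 8.** *Let $D$ be plain, and let $\lambda(v)$ be the set of hidden parents of $v$. If a MAG $M'$ is equivalent to $\mathrm{mag}(D)$ and contains its directed edges, then $D\subseteq D(M',\lambda)$ and $\mathrm{mag}(D(M',\lambda))=M'$.*

*Proof.* Let $D'=D(M',\lambda)$. Edges of $D$ between observed vertices are edges of $\mathrm{mag}(D)$, so $D\subseteq D'$. Thus vertices adjacent in $M'$ are inseparable in $D'$. The ancestor relations of $D'$ and $M'$ agree on $V$.

Suppose that $a,b$ are nonadjacent in $M'$ but joined by an inducing path in $D'$. Let $W$ be the set $An(a,b)$ in $M'$. By (P1), only an edge out of an endpoint, say $a\to c$, can be missing from $D$. In that case $a$ and $c$ are adjacent in $M'$, so $D$ has an inducing path between them. Its observed vertices lie in $W$. Since $c$ is not an ancestor of $a$, it has an arrowhead at $c$, again by (P1).

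Substituting it for the edge gives a walk in $D$ to which (P2) applies. So $W\setminus\{a,b\}$ does not separate $a$ and $b$ in $D$. By Fact 1, it does separate them in $M'$, a contradiction. ∎

The second step is to pass between loyal MAGs. The edge provided by Fact 3 need not be covered in the DAG, since its ends may have different hidden parents. We repair this by letting two groups of hidden variables trade roles below the edge.

For disjoint $S,T\subseteq L$, *exchanging $S$ and $T$* maps a label $B$ to the symmetric difference $B\,\triangle\,(S\cup T)$ if $B\cap(S\cup T)\in\{S,T\}$. It leaves all other labels unchanged.

**Definition 2.** A *turn* at an edge $u\to v$ between observed vertices of a plain DAG consists of three steps:

1. Exchange two disjoint, possibly empty, sets $S,T\subseteq L$ in the hidden parents of all descendants of $u$ other than $u$ and $v$.
2. Give $u$ and $v$ arbitrary sets of hidden parents.
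3. Reverse the edge.

Two DAGs on $V\cup L$ are *neighbors* if they differ by a turn or by the insertion or deletion of one edge.

An exchange is an involution, and a turn does not change the set of descendants of $\{u,v\}$. Hence the inverse of a turn is a turn. Every DAG has $2^{O(k)}n^2$ neighbors, and they are easy to generate.

**Lemma 9.** *Let $\lambda$ be valid for $M$, and let $u\to v$ satisfy $Pa(v)=Pa(u)\cup\{u\}$ and $Sp(v)=Sp(u)$ in $M$. Then some turn at $u\to v$ takes $D(M,\lambda)$ to a DAG with the same independences.*

The proof is in Appendix A.3. Now fix a loyal MAG $M^*$ in the class of $G$. We compare DAGs lexicographically by

$$\Phi(D)=\bigl(-\#\text{edges into }L,\ \ \#\text{directed edges of }M^*\text{ in }D,\ \ \#\text{edges}\bigr).$$

**Theorem 2.** *If $D\in[G]_k$ has no neighbor in $[G]_k$ with larger $\Phi$, then $D=D(M^*,\lambda)$ for a maximal labeling $\lambda$.*

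*Proof.* Inserting an edge into an observed vertex increases $\Phi$. So no member of $[G]_k$ arises from $D$ by inserting one or more such edges, since the first insertion would already give a better neighbor in $[G]_k$.

Suppose that $D$ is not plain. We remove a parent of a hidden vertex, following Evans (2016). In a topological order of $D$, let $h$ be the last hidden vertex that has a parent, say $p$. All children of $h$ are observed. By Fact 4, inserting $p\to c$ for every child $c$ of $h$ preserves $I(D)$, so these edges are present. By Fact 4 again, $p\to h$ can then be deleted. This increases $\Phi$, so $D$ is plain.

By Fact 3 and Lemma 8, $D$ is contained in a DAG $D(M,\lambda)$ whose MAG $M$ is loyal and in the class of $G$. Hence $D=D(M,\lambda)$. As no edge can be inserted, Lemma 3 shows that $\lambda$ is valid and maximal.

If $M\ne M^*$, Fact 3 and Lemma 9 give a turn within $[G]_k$ that creates one more edge of $M^*$. It increases $\Phi$, so $M=M^*$. ∎

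We can now use reverse search (Avis and Fukuda 1996). Let $\mathcal R$ be the set of Theorem 1 for $M^*$, and call the DAGs $D(M^*,\lambda)$ with $\lambda\in\mathcal R$ *roots*. For every other $D\in[G]_k$, let $\mathrm{next}(D)$ be its first neighbor, in a fixed order, that lies in $[G]_k$ and has larger $\Phi$. It exists by Theorem 2.

```
Algorithm 1: HIDDEN-ENUM
input : a PAG G and a number k
output: all DAGs in [G]_k

M* := a loyal MAG in the class of G
initialize R for M* as in Theorem 1
foreach λ in R do visit(D(M*, λ))

function visit(D)
    output D
    foreach distinct neighbor D' of D do
        if D' is in [G]_k, D' is not a root, and next(D') = D then
            visit(D')
```

**Theorem 3.** *Given a PAG $G$ and a number $k$, HIDDEN-ENUM decides in time $n^{2^{O(k)}}$ whether $[G]_k$ is empty. Afterward, it outputs every member exactly once with delay $2^{O(k)}n^{O(1)}$.*

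*Proof.* The roots belong to $[G]_k$ by Lemma 3. Since $\mathrm{next}$ increases $\Phi$, it organizes $[G]_k$ into trees with one root each. Thus $[G]_k$ is empty iff $\mathcal R$ is. Being neighbors is symmetric, so the algorithm traverses exactly these trees.

Membership in $[G]_k$ is tested in polynomial time by Fact 2, and roots are recognized by Theorem 1. So one call of `visit` takes time $2^{O(k)}n^{O(1)}$, not counting its recursive calls. The depth of a tree is at most the number of values of $\Phi$, which is polynomial in $n+k$. Between two outputs, the algorithm works only on the calls along one path to a root, and possibly fetches the next root. ∎

The loyal MAG $M^*$ was arbitrary, which has the following consequence.

**Corollary 1.** *The number $\kappa=\kappa(G)$ can be computed in time $n^{2^{O(\kappa+1)}}$. Every loyal MAG in the class of $G$ is the MAG of a DAG with $\kappa$ hidden variables.*

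*Proof.* We have $\kappa=0$ iff the loyal MAGs are DAGs. Otherwise, try $k=1,2,\dots$ in Theorem 3. Any root for $k=\kappa$ has the MAG $M^*$. ∎

Preferring the fewest hidden variables therefore never adds an arrowhead to the PAG and never orients an edge $\circ\!\!-\!\!\circ$. It can, however, identify causes. Consider the PAG with the two components $a\circ\!\!\to b\leftarrow\!\!\circ\, c$ and $p\circ\!\!\to x\leftrightarrow y\leftarrow\!\!\circ\, q$. For $k=1$, the hidden variable is needed in the second component, and $a$ and $c$ are causes of $b$ in every explanation.

We can also verify Fig. 1. The graph $M_P$ is a loyal MAG, since the arrowheads on $a_i\leftrightarrow b_i$ belong to unshielded colliders. If $i<j$ in $P$, every vertex of layer $i$ is in relation $\sqsubset$ to every vertex of layer $j$. Given a partition of $P$ into chains, we may thus label $a_i$ and $b_i$ with the chain of $i$, and all other vertices with $\emptyset$. On the other hand, the vertices $a_i$ of an antichain need disjoint nonempty labels. By the theorem of Dilworth (1950), $\kappa$ is the width of $P$.

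## 6 Background Knowledge and Lower Bounds

As in the fully observed case, known direct effects cause no difficulty.

**Corollary 2.** *Let $K$ be a set of directed edges between observed vertices. The members of $[G]_k$ that contain $K$ can be enumerated within the bounds of Theorem 3.*

*Proof.* If some member contains $K$, then so does its MAG, and by Fact 3 so does a loyal MAG. By item 3 of that fact, finding one amounts to checking the other edges of $K$ against the PAG and orienting the $\circ\!\!-\!\!\circ$ edges in agreement with $K$, acyclically and without v-structures. This takes polynomial time (Dor and Tarsi 1992).

Use the result as $M^*$. All roots contain $K$, and a move that increases $\Phi$ never removes an edge of $M^*$. Hence it suffices to skip the neighbors that do not contain $K$. ∎

Our algorithm depends on the structure of conflicts expressed in (1). Knowledge that creates arbitrary further conflicts makes the problem hard.

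**Theorem 4.** *Given a PAG $G$ and a list of pairs of observed vertices, it is NP-complete to decide whether $[G]_3$ has a member in which no listed pair has a common hidden parent.*

*Proof.* The problem is in NP by Fact 2. Let $H$ be a graph on $\{1,\dots,t\}$. Let $G$ be the PAG of $M_P$ for the linear order $P$ on this set, and list $a_i,a_j$ for each edge $ij$ of $H$.

A proper 3-coloring of $H$ is a partition of $P$ into three chains, so it gives a member as required. Conversely, the MAG of every member contains $a_i\leftrightarrow b_i$. An inducing path between two incomparable vertices enters each of them from a hidden parent. Choosing one hidden parent of each $a_i$ thus gives a proper 3-coloring. ∎

Finally, we show that the exponent in Theorem 3 must grow exponentially. We use the connection to clique covers mentioned in the introduction.

**Theorem 5.** *Unless the Exponential Time Hypothesis fails, no algorithm decides whether $[G]_k$ is empty in time $n^{2^{o(k)}}$.*

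*Proof.* Given a graph $H$, make its edges bidirected and give each vertex $x$ a new parent $p_x$. The result is a loyal MAG. Let $G$ be its PAG.

In a valid labeling, nonadjacent vertices of $H$ have disjoint labels. By Lemma 2, a shortest link between adjacent vertices $x,y$ avoids $p_x$ and $p_y$, so their labels meet. Hence the sets $\{x\in V(H):h\in\lambda(x)\}$, for $h\in L$, are cliques that cover the edges of $H$. Conversely, such a cover gives a valid labeling with $\lambda(p_x)=\emptyset$. By Lemma 3 and Theorem 2, $[G]_k\ne\emptyset$ iff $k$ cliques cover the edges of $H$.

Cygan, Pilipczuk, and Pilipczuk (2016, Theorem 1) reduce 3-SAT with $N$ variables to this problem in polynomial time, with $k=O(\log N)$. The assumed algorithm would therefore solve 3-SAT in time $2^{N^{o(1)}}$. ∎

## 7 Conclusion

For every fixed number of hidden variables, we have shown (i) how to decide in polynomial time whether they can explain the independences of a PAG, and (ii) how to list all explaining DAGs with polynomial delay. The results concern conditional independences only, and not the further constraints that hidden variable models may impose on a distribution.

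The contribution is theoretical. We have not implemented the algorithm, and its initialization has a large exponent. Theorem 5 leaves room for an initialization time of $f(k)\,n^{O(1)}$ with doubly exponential $f$, and whether this is achievable remains open. A second open problem is to determine, without enumeration, which edges $\circ\!\!\to$ become $\to$ once the number of hidden variables is bounded.

## References

Ali, R. A.; Richardson, T. S.; and Spirtes, P. 2009. Markov equivalence for ancestral graphs. *Annals of Statistics* 37(5B).

Avis, D.; and Fukuda, K. 1996. Reverse search for enumeration. *Discrete Applied Mathematics* 65.

Bonomo, F.; Mattia, S.; and Oriolo, G. 2011. Bounded coloring of co-comparability graphs and the pickup and delivery tour combination problem. *Theoretical Computer Science* 412.

Chickering, D. M. 1995. A transformational characterization of equivalent Bayesian network structures. In *UAI*.

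Cygan, M.; Pilipczuk, M.; and Pilipczuk, M. 2016. Known algorithms for edge clique cover are probably optimal. *SIAM Journal on Computing* 45(1). Theorem numbering from arXiv:1203.1754.

Dai, H.; Albrecht, I.; Spirtes, P.; and Zhang, K. 2026. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780.

Dilworth, R. P. 1950. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51(1).

Dor, D.; and Tarsi, M. 1992. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Evans, R. J. 2016. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43(3).

Markham, A.; and Grosse-Wentrup, M. 2020. Measurement dependence inducing latent causal models. In *UAI*.

Pearl, J. 2009. *Causality*. Cambridge University Press.

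Richardson, T.; and Spirtes, P. 2002. Ancestral graph Markov models. *Annals of Statistics* 30(4).

Textor, J.; Idelberger, A.; and Liśkiewicz, M. 2015. Learning from pairwise marginal independencies. In *UAI*.

Verma, T.; and Pearl, J. 1990. Equivalence and synthesis of causal models. In *UAI*.

Wang, T.-Z.; Du, W.-B.; and Zhou, Z.-H. 2024. An efficient maximal ancestral graph listing algorithm. In *ICML*.

Wang, T.-Z.; Du, W.-B.; and Zhou, Z.-H. 2025. Polynomial-delay MAG listing with novel locally complete orientation rules. In *ICML*.

Wienöbst, M.; Luttermann, M.; Bannach, M.; and Liśkiewicz, M. 2023. Efficient enumeration of Markov equivalent DAGs. In *AAAI*. arXiv:2301.12212.

Zhang, J. 2008a. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

Zhang, J. 2008b. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research* 9.

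Zhang, J.; and Spirtes, P. 2005. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*.

# Appendix

## A Missing Proofs

### A.1 Section 2

Item 1 of Fact 3 is Proposition 2 of Zhang and Spirtes (2005). Item 2 is the step used in the proof of their Theorem 2, and we spell out their argument.

The MAGs $M$ and $M^*$ have the same adjacencies, unshielded colliders and bidirected edges. In a topological order of $M$, let $v$ be the first vertex with an edge $u\to v$ that is reversed in $M^*$, and let $u$ be the last such parent. Their Proposition 3 states that the ends of a reversible edge in a loyal MAG have the same spouses.

If $x\to u$ in $M$, then $x\to u\leftarrow v$ in $M^*$. This collider is absent from $M$, so $x$ is adjacent to $v$, and $x\to v$ in $M$. Conversely, let $x\to v$ in $M$ with $x\ne u$. The collider $x\to v\leftarrow u$ is absent from $M^*$, so $x$ is adjacent to $u$. It is not a spouse of $u$. If $u\to x$, the choice of $v$ and $u$ would give the cycle $u\to x\to v\to u$ in $M^*$. Hence $x\to u$.

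For item 3, Theorem 2 of Zhang (2008a) states that every graph obtained in the described way is in the class. It is loyal by construction. Conversely, a loyal MAG directs every edge of the PAG that has a circle, and does so acyclically. Suppose that it directs $a\circ\!\!-\!\!\circ\, b\circ\!\!-\!\!\circ\, c$ into $b$. Then $a$ and $c$ are adjacent, since unshielded colliders appear in the PAG. By Lemma A.1 of the same paper, a PAG with an arrowhead from $a$ into $c$ and an edge $c\circ\!\!-\!\!\circ\, b$ has an arrowhead from $a$ into $b$. So the edge between $a$ and $c$ has no arrowhead at $c$, and by symmetry none at $a$. It is thus an edge $\circ\!\!-\!\!\circ$, and the subgraph has no v-structure.

### A.2 Section 4

**Lemma 5.** *If $\lambda$ is maximal, then $T\subseteq\lambda(z)$ for every $z\in Z_T$.*

*Proof.* This is trivial for vertices with label $T$. So let $z$ belong to $Z_T$ through a set $A$. "Clear" means clear for $A$.

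*Claim: If $y$ is clear, $x<y$, and $\lambda(x)$ meets $T_y$ but not $\lambda(y)$, then $\lambda(x)\subseteq T_y$.*

By (L2), the set $C=\lambda(y)$ splits $x$ and $y$. The first vertex $f$ of $V[\lambda(x),C]$ is therefore not a spouse of $y$. It is a witness, it is earlier than $y$, and it does not conflict with $y$ because $y$ is clear. Hence $f\sqsubset y$, and $\lambda(x)=\lambda(f)\subseteq T_y$ by the definition of $T_y$. This proves the claim.

We first show that $\lambda(z)$ meets $T$. Suppose not, and take $w\in A$. Then $w$ respects $T$, and $T$ does not split the spouses $w$ and $z$. So $z$ does not respect $T$, and some $x<z$ has a label that meets $T$ without lying in $T$. This label is not contained in $\lambda(z)$, so by (L2) it is disjoint from $\lambda(z)$. The claim gives $\lambda(x)\subseteq T_z=T$, a contradiction.

Now suppose $T\not\subseteq\lambda(z)$. Let $y$ be the last descendant of $z$ whose label meets $T$ but does not contain it. For $w\in A$ we have $w\ne y$. Moreover, $w<y$ would imply $T\subseteq\lambda(y)$, and $y<w$ would imply $z<w$. By (L1), $y\in Sp(A)$, so $y$ is clear.

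We show that the labeling stays valid when $\lambda(y)$ is enlarged to $\lambda(y)\cup T_y$, which contradicts maximality. Only (L1) and (L2), for pairs containing $y$, need to be checked. Write

$$T=T^0\subseteq T^1\subseteq\dots\subseteq T^r=T_y,\qquad T^j=T^{j-1}\cup\lambda(w_j),$$

where $w_j<y$ is a witness whose label meets $T^{j-1}$. As $y$ is clear, $w_j\sqsubset y$ for all $j$.

*Condition (L1).* Suppose that $x$ conflicts with $y$ and $\lambda(x)$ meets $T_y$. Let $j$ be minimal such that $\lambda(x)$ meets $T^j$. If $j\ge1$, then $\lambda(x)$ meets $\lambda(w_j)$. By (1) and (L1), the only possibility is $w_j\sqsubset x$. Then $\lambda(x)$ contains $\lambda(w_j)$ and meets $T^{j-1}$, a contradiction.

Hence $\lambda(x)$ meets $T$. It is disjoint from $\lambda(y)$, so it does not contain $T$. In particular $x\notin A$. As $y$ is clear, $x\notin Sp(A)$. Thus some $w\in A$ is not a spouse of $x$. Since $w\sqsubset x$ would give $T\subseteq\lambda(x)$, we have $x\sqsubset w$.

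The vertices $x$ and $y$ are not linked, so some $C$ splits them. Let $x'$ be the last vertex of $V[\lambda(x),C]$ with $x'\sqsubset w$. It is a witness whose label meets $T$, so it does not conflict with $y$. It is neither $y$ nor a spouse of $y$, and $y\sqsubset x'$ would imply $y<w$. Hence $x'\sqsubset y$. But $x$ has the same label as $x'$ and is not later, so $x=x'$, $x\sqsubset x'$ or $x\leftrightarrow x'$. By (1), $x$ does not conflict with $y$, a contradiction.

*Condition (L2) for $x<y$.* If $\lambda(x)$ meets $\lambda(y)$, it lies in $\lambda(y)$. If it meets $T_y$ but not $\lambda(y)$, it lies in $T_y$ by the claim.

*Condition (L2) for $x>y$.* Suppose that $\lambda(x)$ meets $\lambda(y)\cup T_y$. The vertices $y,w_1,\dots,w_r$ are ancestors of $x$, so $\lambda(x)$ contains each of their labels that it meets. Since $\lambda(y)$ meets $T$ and $\lambda(w_j)$ meets $T^{j-1}$, it follows that $\lambda(x)$ meets $T$. By the choice of $y$, it contains $T$. It then contains $\lambda(y)$ and, in turn, $\lambda(w_1),\dots,\lambda(w_r)$. ∎

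### A.3 Section 5

**Lemma 9.** *Let $\lambda$ be valid for $M$, and let $u\to v$ satisfy $Pa(v)=Pa(u)\cup\{u\}$ and $Sp(v)=Sp(u)$ in $M$. Then some turn at $u\to v$ takes $D(M,\lambda)$ to a DAG with the same independences.*

*Proof.* We use the first two steps of a turn to obtain a valid labeling $\lambda'$ for $M$ with $\lambda'(u)=\lambda'(v)$. By Lemma 3, this preserves the independences. The edge is then covered in $D(M,\lambda')$ and can be reversed.

The pair $(u,v)$ satisfies (C1) and (C2), so $u\sqsubset v$. Next, $x\sqsubset v$ and $x\ne u$ imply $x\sqsubset u$. To see this, add all such pairs $(x,u)$ to $\sqsubset$. We have $Pa(x)\cup\{x\}\subseteq Pa(u)\cup\{u\}$ and $x\to u$, which gives (C1). A spouse $x'$ of $x$ differs from $u$ and satisfies $x'\leftrightarrow v$ or $x'\sqsubset v$, which gives (C2). Since $\sqsubset$ is the largest such relation, it already contained these pairs.

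Consequently, if $b\in\{u,v\}$, $x\notin\{u,v\}$, and $\lambda(x)$ meets $\lambda(b)$, then one of the following holds:

- (i) $x$ is a spouse of both $u$ and $v$;
- (ii) $x\sqsubset u$ and $\lambda(x)\subseteq\lambda(b)$;
- (iii) $b\sqsubset x$, $u\sqsubset x$, and $\lambda(b)\subseteq\lambda(x)$.

Let $S=\lambda(u)$ and $T=\lambda(v)$. By (L2), the following two cases are exhaustive.

*Case 1: $S\subseteq T$ or $T=\emptyset$.* Set $\lambda'(u)=T$ and keep all other labels. The alternatives above with $b=v$, together with $u\sqsubset v$, give (L1) and (L2). If $S\subseteq T$, no label shrinks and (L3) is preserved. If $T=\emptyset$, then $v$ has no spouses, and neither has $u$. By Lemma 2, no shortest link between spouses visits $u$, so (L3) is again preserved.

*Case 2: $S$ and $T$ are nonempty and disjoint.* Let $X=\{y:y>u\}$. Obtain $\lambda'$ by exchanging $S$ and $T$ in the labels of all vertices of $X$. Then $\lambda'(v)=S=\lambda'(u)$.

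For a vertex of $X\setminus\{v\}$, only alternative (iii) is possible. So every label in $X$ contains $S$ or is disjoint from it, and likewise for $T$. The exchange therefore does not affect which labels within $X$ meet or contain each other.

It remains to consider pairs $x\notin X$, $y\in X$ in which the label of $y$ changes. Name $\{a,b\}=\{u,v\}$ so that $\lambda(y)$ contains $\lambda(a)$ and is disjoint from $\lambda(b)$. Then $a\le y$, $u\sqsubset y$, and $\lambda(b)\subseteq\lambda'(y)$. Note that $x$ is not a descendant of $y$.

- If $\lambda(x)$ is disjoint from $S\cup T$, its intersection with the label of $y$ is unchanged.
- If $x=u$ or $x$ satisfies (ii), then $x\sqsubset y$, and $\lambda(x)$ lies in $S$ or in $T$. So it is contained in $\lambda'(y)$ or disjoint from it.
- Otherwise, $x$ satisfies (i). We show that $x$ and $y$ are spouses and are linked under $\lambda'$.

For the last point, take a shortest $\lambda$-link from $x$ to $b$. Its vertices before $b$ lie in $An(x,u)$. This set is disjoint from $X$ and contained in $An(x,y)$. Replacing $b$ by $y$ therefore gives a $\lambda'$-link from $x$ to $y$.

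Under $\lambda$, the vertex $x$ is linked with $a$, and hence with $y$ by Lemma 1. So $x\leftrightarrow y$ or $x<y$. If $x<y$, all vertices before $b$ on the link from $x$ to $b$ are ancestors of $y$. By Lemma 2, their labels lie in $\lambda(y)$. Then $\lambda(y)$ meets $\lambda(b)$, a contradiction. Thus $x\leftrightarrow y$.

This proves (L1) and (L2) for $\lambda'$. It also shows that any two spouses whose $\lambda$-labels meet are linked under $\lambda'$. By Lemma 2, a shortest $\lambda$-link between arbitrary spouses consists of such pairs. Concatenating their $\lambda'$-links gives (L3). ∎
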